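\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{A short proof that a quadratic price optimally regulates a single-server queue with dynamically chosen service durations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an $M/G/1$ queue without balking or reneging, in which waiting costs are linear and every customer decides during service when to leave. His marginal utility is a nonincreasing right-continuous process with a positive square-integrable initial value. Jacobovic proved that, among prices which depend only on the service duration, social welfare is maximized by the server's cost plus a quadratic function which charges the expected externalities. This note gives a short proof of that theorem in its full generality. The two coefficients of the price are obtained from the intermediate value theorem, and their optimality is verified by completing one square.
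\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2010):} 60K25, 90B22, 90C15.

\section{Introduction}
The use of tolls to correct the behaviour of customers in a queue goes back to Naor \cite{Naor1969}. A recurring principle is that each customer should pay for the delay which he causes to others; see, \textit{e.g.,} \cite{Mendelson1990}. For the $M/G/1$ queue, Haviv and Ritov \cite{Haviv1998} computed the expectation of this delay, which is quadratic in the customer's service demand. Models in which the customers choose that demand are studied in \cite{Ha2001,Tong2014,Feldman2022} and in an unpublished work of Oz which is described in \cite{Jacobovic2022}.

Jacobovic \cite{Jacobovic2022} let this choice be made dynamically: a customer in service watches his random, nonincreasing marginal utility and solves a stopping problem. The main theorem of \cite{Jacobovic2022}, restated below as Theorem \ref{thm: main}, says that charging the expected externalities is optimal among prices which are determined by the service duration.

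The proof in \cite{Jacobovic2022}, which is the only earlier one known to us, begins by constructing a social optimum.\footnote{Descriptions of \cite{Jacobovic2022} and its numbering refer to the arXiv text.} The mean service duration is fixed, and the constrained problem is solved by a theorem of Jacobovic and Kella \cite{Jacobovic2020}. The resulting value is then analysed as a function of the mean and maximized. Finally, the linear coefficient of the price is identified by differentiation when the paths are continuous, and by smoothing and a passage to the limit when they have jumps. These steps take thirteen lemmata.

The present proof runs in the opposite direction. It first finds a price which equals the externalities of the behaviour that it induces. This amounts to two scalar equations, and after a suitable scaling the intermediate value theorem solves them. A single identity, \eqref{eq: identity} below, then shows that this behaviour is socially optimal. No constrained problem, differentiation or approximation is needed, and paths with jumps require no separate treatment. No result of \cite{Jacobovic2022} or \cite{Jacobovic2020} is assumed. The only input from queueing theory is the Pollaczek--Khinchine formula with the usual renewal-reward argument.

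Several ingredients have precedents. The model, the theorem and the form of the stopping rule are those of \cite{Jacobovic2022}. The pathwise bound \eqref{eq: H bound} is the elementary inequality of Lemma 1 in \cite{Jacobovic2020}, here with a random multiplier. The square in \eqref{eq: identity} is the gap in the tangent inequality for the function $(s,u)\mapsto s^2/u$. The convexity of this function is already used in \cite{Jacobovic2022}, and the same way of linearizing a ratio is called the quadratic transform in \cite{Shen2018}. For an $M/G/1$ queue with finitely many task types and smooth utilities, Ozbas and Bastopcu \cite{Ozbas2026} use concavity to characterize optimal service allocations by fixed-point equations, and give contraction conditions for solving them. The contribution here is the combination of Lemma \ref{lemma: coefficients} with \eqref{eq: identity}.

Sections \ref{sec: model} and \ref{sec: planner} recall the model and the planner's problem. Section \ref{sec: main} states the theorem and Section \ref{sec: proof} proves it. Section \ref{sec: numerical} is a brief comment on computation. The routine derivation of the welfare formula is in the Appendix.

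All random elements are defined on one probability space $(\Omega,\mathcal{F},P)$. Relations between random variables hold pointwise unless marked a.s., and stopping times which agree a.s.\ are identified.

\section{Model description}\label{sec: model}
Customers reach a single server according to a Poisson process with rate $\lambda\in(0,\infty)$. The waiting room is unlimited, and nobody balks or reneges. The discipline is work-conserving and non-preemptive. As is implicit in \cite{Jacobovic2022}, it starts afresh in each busy period and does not use the private data of the waiting customers. First-come first-served, last-come first-served and random order are examples.

Customer $i$ has a marginal utility $\{X_i(s);s\geq0\}$ and a waiting cost rate $C_i$. The processes $X_1,X_2,\ldots$ are iid and independent of the arrivals. Their paths are nonincreasing and right-continuous, with
\begin{equation*}
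X_i(0)>0\ \ ,\ \ EX_i^2(0)<\infty\,.
\end{equation*}
The rates $C_1,C_2,\ldots$ are iid, positive, independent of everything else, and have mean $\gamma\in(0,\infty)$.

A service of length $s$ costs the server $\int_0^s\xi(t)dt$, where $\xi$ is deterministic, nondecreasing and right-continuous with $\xi(0)=0$. For such a service the customer pays the server $p(s)$, where the price function $p$ is set by a social planner. Payments cancel out in the social welfare. Hence, if customer $i$ waits for a time $w$ and is then served for a time $s$, he contributes
\begin{equation*}
\int_0^sV_i(t)dt-C_iw\ \ ,\ \ \text{where}\ \ V_i\equiv X_i-\xi\,.
\end{equation*}
Write $V\equiv V_1$. This process is nonincreasing and right-continuous, and $V(0)=X_1(0)$.

The service duration $S_i$ of customer $i$ solves
\begin{equation}\label{eq: individual}
\max_S\ E\left[\int_0^SX_i(t)dt-p(S)\right],
\end{equation}
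where $S$ ranges over the stopping times of the natural filtration of $X_i$. If two stopping times have the same value and one is a.s.\ no later than the other, then the earlier one is preferred. When the solution is unique, the pairs $(V_i,S_i)$ are iid and independent of the arrivals, so that the system is an $M/G/1$ queue.

\section{The social planner's problem}\label{sec: planner}
A price function is \textit{optimal} if it has the following properties:
\begin{description}
\item[(a)] Problem \eqref{eq: individual}, with the tie-breaking rule, has exactly one solution.
\item[(b)] The induced queue is stable.
\item[(c)] Its mean waiting time is finite.
\item[(d)] No price function with properties \textbf{(a)}--\textbf{(c)} gives a larger long-run average social welfare.
\end{description}
Let $\mathcal{D}$ be the set of nonnegative random variables $S$ with $\lambda ES<1$ and $ES^2<\infty$. Given \textbf{(a)}, properties \textbf{(b)} and \textbf{(c)} say that $S_1\in\mathcal{D}$. For $S\in\mathcal{D}$ put
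\begin{equation}\label{eq: phi}
\phi(S)\equiv E\int_0^SV(t)dt-\frac{\gamma\lambda ES^2}{2(1-\lambda ES)}\,.
\end{equation}
The integral is at most $SV(0)$, which is integrable, so $\phi(S)$ is well defined in $[-\infty,\infty)$. The next statement is Proposition 1 of \cite{Jacobovic2022}.

\begin{proposition}\label{prop: welfare}
Under a price function with properties \textbf{(a)}--\textbf{(c)}, the long-run average social welfare is $\lambda\phi(S_1)$.
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\section{The main result}\label{sec: main}
\begin{theorem}[Jacobovic \cite{Jacobovic2022}]\label{thm: main}
In the model of Section \ref{sec: model}, there are constants
\begin{equation*}
x^*\in(0,\infty)\ \ ,\ \ \alpha^*\in\left(0,\frac{EV(0)}{\gamma\lambda}\right]\cap\left(0,\lambda^{-1}\right)
\end{equation*}
for which the price function
\begin{equation}\label{eq: price}
p^*_\pi(s)\equiv\pi+sx^*+s^2\frac{\gamma\lambda}{2(1-\lambda\alpha^*)}+\int_0^s\xi(t)dt\ \ ,\ \ s\geq0\,,
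\end{equation}
is optimal for every $\pi\in\mathbb{R}$. Under this price, each customer $i\geq1$ is served for the time
\begin{equation}\label{eq: duration}
S_i^*\equiv\inf\left\{s\geq0;\,V_i(s)-\frac{\gamma\lambda}{1-\lambda\alpha^*}s\leq x^*\right\}.
\end{equation}
Furthermore, $ES_1^*=\alpha^*$, $\phi(S_1^*)>0$ and
\begin{equation}\label{eq: x}
x^*=\gamma\frac{\lambda^2E(S_1^*)^2}{2(1-\lambda ES_1^*)^2}\,.
\end{equation}
\end{theorem}

\subsection{Internalization of externalities}
By \cite{Haviv1998} (see also Section 4.1 of \cite{Jacobovic2022}), in a stationary $M/G/1$ queue with generic service time $S$, a service demand $s$ adds an expected amount
\begin{equation*}
s\frac{\lambda^2ES^2}{2(1-\lambda ES)^2}+s^2\frac{\lambda}{2(1-\lambda ES)}
\end{equation*}
to the total waiting time of the other customers. Thus $p_0^*(s)$ is the cost of this delay when $S=S_1^*$, plus the cost to the server. This fact suggests which equations to solve below, but the proof does not depend on it.

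\section{Proof}\label{sec: proof}
There are three stages. The first selects the coefficients of the price, the second shows that the associated service duration maximizes $\phi$, and the third shows that the customers choose it.

\subsection{The coefficients}
For $b>0$ and $x\geq0$, let
\begin{equation*}
S_{b,x}\equiv\inf\left\{s\geq0;\,V(s)\leq x+bs\right\}.
\end{equation*}
The function $s\mapsto V(s)-x-bs$ is right-continuous, strictly decreasing, and nonpositive at $s=V(0)/b$. Consequently,
\begin{equation}\label{eq: bound}
0\leq bS_{b,x}\leq V(0)
\end{equation}
and
\begin{equation}\label{eq: sign}
V(s)-x-bs\ \begin{cases}
>0 & \text{if }\ 0\leq s<S_{b,x}\,,\\
\leq0 & \text{if }\ s=S_{b,x}\,,\\
<0 & \text{if }\ s>S_{b,x}\,.
\end{cases}
\end{equation}
In particular, $\{S_{b,x}\leq s\}=\{V(s)\leq x+bs\}$. So $S_{b,x}$ is a stopping time for $X_1$, it is nonincreasing in $x$, and $S_{b,0}>0$ because $V(0)>0$.

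On every path, $S_{b,x}$ is also continuous in $(b,x)$. Indeed, for a fixed $s\neq S_{b,x}$ the inequality in \eqref{eq: sign} is strict and survives a small change of $(b,x)$, so the threshold cannot cross $s$. By \eqref{eq: bound} and dominated convergence, $ES_{b,x}$ and $ES_{b,x}^2$ are continuous in $(b,x)$.

\begin{lemma}\label{lemma: coefficients}
There exist $b\geq\gamma\lambda$ and $x>0$ such that
\begin{equation}\label{eq: system}
2\gamma x=E\left(bS_{b,x}\right)^2\ \ ,\ \ b=\gamma\lambda+\lambda E\left(bS_{b,x}\right).
\end{equation}
\end{lemma}
\begin{proof}
For fixed $b>0$, the function $x\mapsto F(b,x)\equiv2\gamma x-E(bS_{b,x})^2$ is continuous, strictly increasing, negative at zero and unbounded above. It therefore has a unique zero $x(b)>0$. This zero is continuous in $b$: for $0<\epsilon<x(b)$, the inequalities
\begin{equation*}
F\left(b',x(b)-\epsilon\right)<0<F\left(b',x(b)+\epsilon\right)
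\end{equation*}
hold at $b'=b$, hence for all nearby $b'$, and they imply $|x(b')-x(b)|<\epsilon$. It follows that
\begin{equation*}
G(b)\equiv b-\gamma\lambda-\lambda E\left(bS_{b,x(b)}\right)
\end{equation*}
is continuous. By \eqref{eq: bound}, $G(\gamma\lambda)\leq0\leq G\left(\gamma\lambda+\lambda EV(0)\right)$. A zero $b$ of $G$ between these two points, together with $x=x(b)$, solves \eqref{eq: system}.
\end{proof}

Fix a solution $(b^*,x^*)$, and set $S^*\equiv S_{b^*,x^*}$ and $\alpha^*\equiv ES^*$. The second equation in \eqref{eq: system} reads
\begin{equation}\label{eq: b}
b^*(1-\lambda\alpha^*)=\gamma\lambda\,.
\end{equation}
Hence $\alpha^*<\lambda^{-1}$, the variable $S^*$ is the $S_1^*$ of \eqref{eq: duration}, and the first equation in \eqref{eq: system} is exactly \eqref{eq: x}. That equation and $x^*>0$ give $\alpha^*>0$. Finally, \eqref{eq: bound} gives $S^*\in\mathcal{D}$ and $\alpha^*\leq EV(0)/b^*\leq EV(0)/(\gamma\lambda)$.

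\subsection{Optimization}
\begin{proposition}\label{prop: optimum}
$S^*$ maximizes $\phi$ over $\mathcal{D}$, and $\phi(S^*)\geq x^*/\lambda>0$.
\end{proposition}
\begin{proof}
Put $Y\equiv b^*S^*$ and
\begin{equation*}
H(s)\equiv\int_0^s\left[V(t)-x^*-Y\right]dt\ \ ,\ \ s\geq0\,.
\end{equation*}
For $t\geq S^*$, \eqref{eq: sign} gives $V(t)\leq V(S^*)\leq x^*+Y$. For $t<S^*$, it gives $V(t)\geq V(r)>x^*+b^*r$ whenever $t\leq r<S^*$, and letting $r\uparrow S^*$ yields $V(t)\geq x^*+Y$. Thus, on every path,
\begin{equation}\label{eq: H bound}
H(s)\leq H(S^*)\ \ ,\ \ \forall s\geq0\,.
\end{equation}
In particular, $H(S^*)\geq H(0)=0$.

Take $S\in\mathcal{D}$ and write $u\equiv1-\lambda ES>0$. By \eqref{eq: system}, $EY^2=2\gamma x^*$, so that
\begin{equation*}
\frac{E(\gamma\lambda S-uY)^2}{2\gamma\lambda u}=\frac{\gamma\lambda ES^2}{2u}-E(SY)+\frac{x^*}{\lambda}-x^*ES\,,
\end{equation*}
with all terms finite. Substituting this into \eqref{eq: phi} gives
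\begin{equation}\label{eq: identity}
\phi(S)=\frac{x^*}{\lambda}+EH(S)-\frac{E(\gamma\lambda S-uY)^2}{2\gamma\lambda u}\,.
\end{equation}
The choice $S=S^*$ maximizes $EH(S)$ by \eqref{eq: H bound}, and it makes the square vanish by \eqref{eq: b}. Hence
\begin{equation*}
\phi(S)\leq\frac{x^*}{\lambda}+EH(S^*)=\phi(S^*)\,,
\end{equation*}
and both claims follow.
\end{proof}

\subsection{The customers' response}
Fix $\pi\in\mathbb{R}$. By \eqref{eq: price} and \eqref{eq: b}, if the first customer leaves at time $s$, his payoff in \eqref{eq: individual} is
\begin{equation*}
\int_0^sX_1(t)dt-p^*_\pi(s)=-\pi+\int_0^s\left[V(t)-x^*-b^*t\right]dt\,.
\end{equation*}
By \eqref{eq: sign}, this is strictly increasing up to $S^*$ and strictly decreasing afterwards. Its maximum lies between $-\pi$ and $-\pi+V^2(0)/b^*$, and so is integrable. Therefore the stopping time $S^*$ solves \eqref{eq: individual}, and every stopping time which differs from it with positive probability is strictly worse. In the same way, customer $i$ chooses $S_i^*$. Since $S_1^*=S^*\in\mathcal{D}$, the price $p^*_\pi$ has properties \textbf{(a)}--\textbf{(c)}.

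Any other price with these properties induces some $S_1\in\mathcal{D}$. By Propositions \ref{prop: welfare} and \ref{prop: optimum}, its welfare is $\lambda\phi(S_1)\leq\lambda\phi(S^*)$. This is \textbf{(d)}, and the proof of Theorem \ref{thm: main} is complete. \hfill$\blacksquare$

\section{Numerical procedure}\label{sec: numerical}
The proof also shows that \eqref{eq: system} has only one solution. If $S\in\mathcal{D}$ and $\phi(S)=\phi(S^*)<\infty$, then the square in \eqref{eq: identity} vanishes, \textit{i.e.,} $\gamma\lambda S=uY$ a.s. Taking expectations gives $u=\gamma/(\gamma+EY)=\gamma\lambda/b^*$, and hence $S=S^*$ a.s. Every solution of \eqref{eq: system} yields a maximizer of $\phi$ and is determined, through \eqref{eq: b} and \eqref{eq: x}, by the first two moments of that maximizer. Uniqueness follows.

Accordingly, $b^*$ can be located by bisection for $G$ on $[\gamma\lambda,\gamma\lambda+\lambda EV(0)]$, with $x(b)$ obtained by bisection for $F(b,\cdot)$ on $[0,EV^2(0)/(2\gamma)]$. These intervals are available even when $V(0)$ is unbounded. The only quantities to be evaluated are
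\begin{equation*}
ES_{b,x}^k=k\int_0^\infty s^{k-1}P\left(V(s)>x+bs\right)ds\ \ ,\ \ k=1,2\,,
\end{equation*}
which involve just the one-dimensional distributions of $V$.

\section*{Appendix}
\subsection*{Proof of Proposition \ref{prop: welfare}}
Let $W_i$ be the waiting time of customer $i$, and let $N$ be the number of customers served in the first busy period of an initially empty system. The following facts about an $M/G/1$ queue with $\lambda ES_1<1$ are classical (see, \textit{e.g.,} \cite{Asmussen2003}). The sequence $(W_i)$ regenerates at the customers who find the system empty, $EN<\infty$, and the mean waiting time is given by the Pollaczek--Khinchine formula
\begin{equation*}
\frac{E\sum_{i=1}^NW_i}{EN}=\frac{\lambda ES_1^2}{2(1-\lambda ES_1)}\,.
\end{equation*}
The sequence $(C_i)$ is independent of $(N,W_1,W_2,\ldots)$, so $E\sum_{i=1}^NC_iW_i=\gamma E\sum_{i=1}^NW_i$. The renewal-reward theorem then yields
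\begin{equation*}
\frac{1}{n}\sum_{i=1}^nC_iW_i\longrightarrow\frac{\gamma\lambda ES_1^2}{2(1-\lambda ES_1)}\ \ \text{a.s.}
\end{equation*}
The variables $\int_0^{S_i}V_i(t)dt$ are iid with an integrable positive part. By the strong law of large numbers, their averages converge a.s.\ to $E\int_0^{S_1}V(t)dt\in[-\infty,\infty)$. Thus the average welfare per customer tends to $\phi(S_1)$. Since the number of arrivals per unit time tends to $\lambda$, the average welfare per unit time tends to $\lambda\phi(S_1)$. \hfill$\blacksquare$

\end{document}
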